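\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PG}{\mathcal{P}^{\mathrm{G}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hsig}{\widehat{\sigma}}

\title{A Short Proof of the Local Optimality of Neyman Allocation\\
in Two-Armed Gaussian Bandits with Unknown Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit fixed-budget best arm identification with two Gaussian arms whose
variances are unknown. The main theorem of \citet{Kato2023} concerns the Neyman
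Allocation--Augmented Inverse Probability Weighting (NA-AIPW) strategy. It
states that this strategy attains the known-variance error exponent up to a term
$o(\Delta^2)$ as the gap $\Delta$ between the means tends to zero. We give an
elementary proof consisting of two short lemmas and Markov's inequality. The
starting point is that the AIPW score is exactly Gaussian when its plug-in
estimates are correct. The proof needs no expansion of the score's moment
generating function, no computation of its conditional variance, and no
almost-sure convergence. The resulting bound holds for every budget, uniformly
over the model, with remainder $O(|\Delta|^3)$. As a separate supplement, we show
that the remainder can be dropped altogether when the gap is below a fixed
threshold.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This note concerns \emph{fixed-budget best arm identification} (BAI), in which an
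experimenter samples arms adaptively for $T$ rounds and then names the arm
believed to have the largest mean.

The setting is that of \citet{Kato2023}. Arm $a\in\{1,2\}$ has reward
distribution $\mathcal{N}(\mu_a,\sigma_a^2)$, where
\begin{equation}
\label{eq:model}
|\mu_a|\le C_\mu,\qquad C_{\sigma^2}\le\sigma_a^2\le 1/C_{\sigma^2}
\end{equation}
for known positive constants $C_\mu$ and $C_{\sigma^2}$. We write $\PG$ for the
set of such pairs $P$ whose gap $\Delta\coloneqq\mu_1-\mu_2$ is nonzero, and
$a^\star(P)$ for the arm with the larger mean. The potential rewards
$(Y_{1,t},Y_{2,t})$ are i.i.d.\ across rounds. In round $t$, a strategy chooses
an arm $A_t$ using the past and independent randomization, and sees only
$Y_{A_t,t}$. After round $T$ it recommends an arm $\widehat a_T$. The quantity of
interest is the \emph{probability of misidentification}
$\Prob_P(\widehat a_T\ne a^\star(P))$.

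\paragraph{Background.}
With known variances, the best exponential decay rate of this probability is
$\Delta^2/(2(\sigma_1+\sigma_2)^2)$. It is attained by sampling the arms in
proportion to their standard deviations \citep{Glynn2004,Kaufmann2016}. The
NA-AIPW strategy uses estimated standard deviations instead, and Theorem~4.1 of
\citet{Kato2023} states that this costs only $o(\Delta^2)$ in the rate.

We know of two arguments for this statement. \citet{KatoEtAl2022} adapt
Cram\'er-type large deviation expansions for martingales. \citet{Kato2023} takes
a shorter route: expand the conditional cumulant generating function of the AIPW
score, compute its conditional second moment, and pass to an almost-sure limit.
Two steps of that route are not justified as written (see
Section~\ref{sec:compare}).

\paragraph{Our approach and contribution.}
Inverse probability weighting divides the noise of an arm by the probability of
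drawing it. Under the Neyman allocation, the weighted noise has standard
deviation $\sigma_1+\sigma_2$ \emph{whichever arm is drawn}. The ideal score is
therefore a single Gaussian rather than a mixture of two. As a result, we can
bound the actual score by the worse of the two arms and still keep the sharp
constant. It then remains to control the sum of the estimation errors, for which
crude constants suffice.

This gives a short proof of the full theorem, for the same strategy and under the
same assumptions. Apart from the inequalities of Markov and Jensen, the only
result it quotes is Hoeffding's lemma.

\paragraph{Organization.}
Sections~\ref{sec:lower} and~\ref{sec:strategy} recall the lower bound and the
strategy. Section~\ref{sec:main} states the theorem, and Section~\ref{sec:proof}
contains its entire proof. Section~\ref{sec:discuss} compares the proof with the
earlier ones and proves the supplement. Section~\ref{sec:related} covers related
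work and the sources of our tools.

\paragraph{Notation.}
We put $S\coloneqq\sigma_1+\sigma_2$ and $V\coloneqq S^2$. The arms and rewards
observed in rounds $1,\dots,t$ generate the sigma-algebra $\F_t$. The point of
$[c_1,c_2]$ nearest to $v$ is $\mathrm{thre}(v;c_1,c_2)$. A \emph{constant} is a
positive number that depends only on $C_\mu$ and $C_{\sigma^2}$.

\section{Lower Bound of Probability of Misidentification}
\label{sec:lower}
The following result is the benchmark for optimality. None of our proofs uses it.

\begin{proposition}[\citealp{Kaufmann2016}, Theorem~12]
\label{prp:lower}
Fix $\sigma_1,\sigma_2>0$. Suppose that the probability of misidentification of a
strategy tends to zero for every Gaussian pair $P$ with these standard deviations
and distinct means. Then, for every such $P$,
\[
\limsup_{T\to\infty}-\frac1T\log\Prob_P\big(\widehat a_T\ne a^\star(P)\big)
\le\frac{\Delta^2}{2(\sigma_1+\sigma_2)^2}.
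\]
\end{proposition}

\section{The NA-AIPW Strategy}
\label{sec:strategy}
We recall the strategy of \citet{Kato2023}. Its target is the allocation
$w_a^*=\sigma_a/S$ of \citet{Neyman1934}.

\subsection{Sampling Rule}
The first two rounds are $A_1=1$ and $A_2=2$. For $t\ge3$, let
$\widetilde\mu_{a,t}$ and $\widetilde\sigma_{a,t}^2$ be the mean and variance of
the empirical distribution of the rewards seen from arm $a$ before round $t$. Set
\[
\hmu_{a,t}\coloneqq\mathrm{thre}(\widetilde\mu_{a,t};-C_\mu,C_\mu),\qquad
\hsig_{a,t}\coloneqq\mathrm{thre}(\widetilde\sigma_{a,t};\ell,u),\qquad
\hw_{a,t}\coloneqq\frac{\hsig_{a,t}}{\hsig_{1,t}+\hsig_{2,t}},
\]
where $\ell\coloneqq C_{\sigma^2}^{1/2}$ and $u\coloneqq1/C_{\sigma^2}$. All we
use about these two levels is that $0<\ell\le\sigma_a\le u$. Given $\F_{t-1}$,
arm $a$ is drawn with probability $\hw_{a,t}$.

\subsection{Recommendation Rule}
Define the AIPW scores
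\[
\psi_{a,t}\coloneqq
\frac{\ind[A_t=a]\,(Y_{a,t}-\hmu_{a,t})}{\hw_{a,t}}+\hmu_{a,t}.
\]
The strategy recommends $\widehat a_T=1$ if
$\sum_{t=1}^T(\psi_{1,t}-\psi_{2,t})\ge0$, and $\widehat a_T=2$ otherwise. For
$t\le2$, the scores use $\hw_{a,t}=1/2$. \citet{Kato2023} does not specify
$\hmu_{a,t}$ in these two rounds, so we allow any values in $[-C_\mu,C_\mu]$.

\section{Misidentification Probability and Asymptotic Optimality}
\label{sec:main}

\begin{theorem}[Upper bound of the NA-AIPW strategy]
\label{thm:main}
There is a constant $C$ such that, for all $P\in\PG$ and all $T\ge3$,
\begin{equation}
\label{eq:finite}
\Prob_P\big(\widehat a_T\ne a^\star(P)\big)
\le C\exp\left(-\frac{T\Delta^2}{2(\sigma_1+\sigma_2)^2}+CT|\Delta|^3\right).
\end{equation}
In particular,
\begin{equation}
\label{eq:rate}
\liminf_{T\to\infty}-\frac1T\log\Prob_P\big(\widehat a_T\ne a^\star(P)\big)
\ge\frac{\Delta^2}{2(\sigma_1+\sigma_2)^2}-C|\Delta|^3.
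\end{equation}
\end{theorem}

Inequality~\eqref{eq:rate} is Theorem~4.1 of \citet{Kato2023}, with
$C|\Delta|^3$ in place of $o(\Delta^2)$. It agrees with
Proposition~\ref{prp:lower} to leading order as $\Delta\to0$. Because
\eqref{eq:finite} is uniform, it also gives the same leading term when the gap
shrinks with the budget, provided that $T\Delta^2\to\infty$.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
We drop the subscript $P$. Define the centered score and, for $t\ge3$, the
estimation error:
\[
X_t\coloneqq\psi_{1,t}-\psi_{2,t}-\Delta,\qquad
D_t\coloneqq\max_{a\in\{1,2\}}
\max\big\{|\hmu_{a,t}-\mu_a|,\ |\hsig_{a,t}-\sigma_a|\big\}.
\]
The error $D_t$ is $\F_{t-1}$-measurable, and truncation ensures that
\[
\hw_{a,t}\ge\kappa\coloneqq\frac{\ell}{\ell+u},\qquad
D_t\le B\coloneqq2\max\{C_\mu,u\}.
\]
Let $\xi_{a,t}\coloneqq(Y_{a,t}-\mu_a)/\sigma_a$. Put $Z_t\coloneqq\xi_{1,t}$ if
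$A_t=1$, and $Z_t\coloneqq-\xi_{2,t}$ if $A_t=2$. Given $\F_{t-1}$ and $A_t$, the
variable $Z_t$ is standard normal.

\subsection*{Step 1: The Score Is Sub-Gaussian with the Sharp Constant}
We use Hoeffding's lemma \citep{Hoeffding1963}: if $W$ has mean zero and lies in
an interval of length $L$, then $\E e^{\lambda W}\le e^{\lambda^2L^2/8}$ for all
$\lambda\in\mathbb R$.

\begin{lemma}
\label{lem:mgf}
There is a constant $K$ such that, for all $t\ge3$ and $\lambda\in\mathbb R$,
\[
\E\big[e^{\lambda X_t}\mid\F_{t-1}\big]\le\exp\big(\lambda^2(V/2+KD_t)\big).
\]
\end{lemma}

\begin{proof}
Substituting $Y_{a,t}=\mu_a+\sigma_a\xi_{a,t}$ into the scores gives
\begin{equation}
\label{eq:split}
X_t=\frac{\sigma_{A_t}}{\hw_{A_t,t}}\,Z_t-\big(\ind[A_t=1]-\hw_{1,t}\big)b_t,
\qquad\text{where }
b_t\coloneqq\sum_{a=1}^2\frac{\hmu_{a,t}-\mu_a}{\hw_{a,t}}.
\end{equation}
Since $\hsig_{1,t}\hw_{2,t}=\hsig_{2,t}\hw_{1,t}$, we have
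$\sigma_1-S\hw_{1,t}
=(\sigma_1-\hsig_{1,t})\hw_{2,t}-(\sigma_2-\hsig_{2,t})\hw_{1,t}$,
and symmetrically for arm~$2$. Hence
\begin{equation}
\label{eq:close}
\left|\frac{\sigma_a}{\hw_{a,t}}-S\right|\le\frac{D_t}{\kappa}
\quad(a=1,2),\qquad |b_t|\le\frac{2D_t}{\kappa}.
\end{equation}
Condition on $\F_{t-1}$ and integrate out $Z_t$ first. For either value of $A_t$,
the first term of \eqref{eq:split} contributes a factor of at most
$\exp(\lambda^2(S+D_t/\kappa)^2/2)$. The second term has mean zero and takes two
values $|b_t|$ apart. By Hoeffding's lemma it contributes at most
$\exp(\lambda^2D_t^2/(2\kappa^2))$. The product is
$\exp(\lambda^2(V/2+SD_t/\kappa+D_t^2/\kappa^2))$, so we can take
$K=2u/\kappa+B/\kappa^2$.
\end{proof}

\subsection*{Step 2: The Average Estimation Error Is Small}

\begin{lemma}
\label{lem:error}
There is a constant $\gamma$ such that, for all $T\ge3$ and $r>0$,
\[
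\Prob\left(\sum_{t=3}^TD_t>rT\right)\le9e^{-\gamma r^2T}.
\]
\end{lemma}

\begin{proof}
Let $g(x)$ be one of the four functions $\pm x$ and $\pm(x^2-1)$. Let
$\bar g_{a,t}$ be the average of $g(\xi_{a,s})$ over the rounds $s<t$ with
$A_s=a$. If all eight averages are at most $\varepsilon\le1$, then
\[
|\widetilde\mu_{a,t}-\mu_a|\le\sigma_a\varepsilon,\qquad
|\widetilde\sigma_{a,t}/\sigma_a-1|
\le|\widetilde\sigma_{a,t}^2/\sigma_a^2-1|
\le\varepsilon+\varepsilon^2\le2\varepsilon.
\]
Truncation does not increase these errors, so
\begin{equation}
\label{eq:averages}
D_t\le B\min\Big\{1,\ \max_{a,g}\bar g_{a,t}\Big\}.
\end{equation}

Fix $a$, $g$, and $\varepsilon\in(0,1]$, and let $\xi$ be standard normal. For
$|\theta|\le1/4$, both $\E e^{\theta\xi}=e^{\theta^2/2}$ and
$\E e^{\theta(\xi^2-1)}=e^{-\theta}(1-2\theta)^{-1/2}$ are at most
$e^{2\theta^2}$, because $-\log(1-y)\le y+y^2$ for $|y|\le1/2$. Therefore
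\[
\E e^{\varepsilon(g(\xi)-\varepsilon)/4}\le e^{-\varepsilon^2/8}
\le1-\varepsilon^2/16.
\]
Put $W_s\coloneqq\exp\big(\ind[A_s=a]\,\varepsilon(g(\xi_{a,s})-\varepsilon)/4\big)$.
In each round $s\ge3$, arm $a$ is drawn with conditional probability at least
$\kappa$, so $\E[W_s\mid\F_{s-1}]\le1-\kappa\varepsilon^2/16$. The same bound
holds for $\E[W_1W_2]$, since arm $a$ is drawn exactly once in the first two
rounds. For $t\ge3$, Markov's inequality now gives
\[
\Prob(\bar g_{a,t}>\varepsilon)=\Prob(W_1\cdots W_{t-1}>1)
\le(1-\kappa\varepsilon^2/16)^{t-2}\le e^{-\kappa t\varepsilon^2/48}.
\]

Set $\gamma\coloneqq\kappa/(384B^2)$. By \eqref{eq:averages},
$\Prob(D_t>x)\le8e^{-8\gamma tx^2}$ for all $x>0$, and thus
$\E e^{4\gamma tD_t^2}\le1+\int_1^\infty8y^{-2}\,dy=9$. Let
$H\coloneqq\sum_{t=3}^Tt^{-1/2}\le2\sqrt T$. Then $H^{-1}\sum_{t=3}^TD_t$ is a
convex combination of the variables $\sqrt t\,D_t$. Jensen's inequality for
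$x\mapsto e^{4\gamma x^2}$ yields
$\E\exp\big(\gamma(\sum_{t=3}^TD_t)^2/T\big)\le9$, and the lemma follows from
Markov's inequality.
\end{proof}

\subsection*{Step 3: Final Step of the Proof}
Let $\lambda\coloneqq\Delta/V$. By Lemma~\ref{lem:mgf},
\[
M_t\coloneqq\exp\left(-\lambda\sum_{s=1}^tX_s
-\lambda^2\sum_{s=3}^t\big(V/2+KD_s\big)\right),\qquad t\ge2,
\]
is a supermartingale. In the two initial rounds, the definition of the scores
gives
\begin{equation}
\label{eq:initial}
|X_1+X_2-2\sigma_1Z_1-2\sigma_2Z_2|\le4C_\mu.
\end{equation}
Since $|\lambda|\le C_\mu/(2\ell^2)$, it follows that $\E M_T\le\E M_2\le C_0$
for a constant $C_0$.

For either sign of $\Delta$, misidentification implies
$\lambda\sum_{t=1}^T(X_t+\Delta)\le0$, that is,
$-\lambda\sum_{t=1}^TX_t\ge T\Delta^2/V$. If also $\sum_{t=3}^TD_t\le rT$, then
$M_T\ge\exp(T\Delta^2/(2V)-K\lambda^2rT)$. By Markov's inequality and
Lemma~\ref{lem:error},
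\[
\Prob\big(\widehat a_T\ne a^\star(P)\big)
\le C_0\exp\left(-\frac{T\Delta^2}{2V}+K\lambda^2rT\right)+9e^{-\gamma r^2T}.
\]
Choose $r=|\Delta|/\sqrt{2\gamma V}$. The last term becomes
$9e^{-T\Delta^2/(2V)}$. Since $V\ge4\ell^2$, the quantity $K\lambda^2r$ is at most
a constant times $|\Delta|^3$. This proves \eqref{eq:finite}, and hence
\eqref{eq:rate}.\qed

\section{Discussion}
\label{sec:discuss}
Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Comparison with the Earlier Proofs}
\label{sec:compare}
The proof in \citet{Kato2023} has five steps and four lemmas. Our
Lemma~\ref{lem:mgf} replaces its martingale difference lemma, its two Taylor
expansions, and its longest part, the computation of the conditional second
moment and of its limit. Our Lemma~\ref{lem:error} replaces its consistency lemma
and its Ces\`aro lemma. Both of our lemmas are finite-sample inequalities, so no
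remainder has to be made uniform and no limits have to be interchanged.

The new proof also avoids two gaps. First, Step~2 of \citet{Kato2023} equates
$\E\prod_te^{\lambda\Psi_t}$ with $\E\prod_t\E[e^{\lambda\Psi_t}\mid\F_{t-1}]$ on
the ground that the normalized scores $\Psi_t$ are martingale differences. This
identity fails in general. For example, let $\Psi_1$ be a fair random sign and
let $\Psi_2=\ind[\Psi_1=1]\,\xi$, with $\xi$ an independent standard normal. The
two sides then differ by $\sinh(\lambda)(e^{\lambda^2/2}-1)/2$. We use the
supermartingale $M_t$ instead.

Second, almost-sure convergence yields a threshold $t(\epsilon)$ that depends on
the sample path, whereas Step~4 of \citet{Kato2023} uses it inside an expectation
as if it were deterministic. One needs slowly converging paths to be
exponentially rare, and Lemma~\ref{lem:error} provides this.

A cubic remainder as in \eqref{eq:rate} was stated earlier by
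\citet{KatoEtAl2022}. Their argument modifies the martingale expansions of
\citet{Fan2013} and assumes an almost-sure polynomial convergence rate for the
plug-in estimates. It is formulated for sub-exponential rewards, whereas our
Step~1 relies on the Gaussian model of the theorem.

\subsection{Removing the Remainder for Small Gaps}
\citet[Section~6.2]{Kato2023} attributes the term $o(\Delta^2)$ to the estimation
of the variances. The decomposition \eqref{eq:split} also shows that, below a
fixed gap, this estimation costs nothing in the exponent.

\begin{theorem}[No remainder for small gaps]
\label{thm:exact}
There are constants $\Delta_0$ and $C$ such that, for all $T\ge3$ and all
$P\in\PG$ with $|\Delta|\le\Delta_0$,
\[
\Prob_P\big(\widehat a_T\ne a^\star(P)\big)
\le C\sqrt T\exp\left(-\frac{T\Delta^2}{2(\sigma_1+\sigma_2)^2}\right).
\]
\end{theorem}

We need a counterpart of Lemma~\ref{lem:error} for squared errors.

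\begin{lemma}
\label{lem:square}
There are constants $\eta$ and $C_1$ such that
$\E\exp\big(\eta\sum_{t=3}^TD_t^2\big)\le C_1T$ for all $T\ge3$ and all Gaussian
pairs satisfying \eqref{eq:model}, including those with equal means.
\end{lemma}

\begin{proof}
Fix $a$ and $g$ as in Step~2. For $t\ge3$, let $N_t\ge1$ be the number of draws
of arm $a$ before round $t$. With $\|\cdot\|$ the Euclidean norm, define the
$\F_{t-1}$-measurable quantities
\[
v_t\coloneqq N_t\,(1,\bar g_{a,t})\in\mathbb R^2,\qquad
\Phi_t\coloneqq\|v_t\|-N_t\ge0,\qquad
h_t\coloneqq\frac{\bar g_{a,t}}{\sqrt{1+\bar g_{a,t}^2}}.
\]
Condition on $\F_{t-1}$ and on $A_t=a$, and write $\E'$ for the conditional
expectation. Let $y\coloneqq g(\xi_{a,t})$, so that $\E'y=0$, $\E'y^2\le2$, and
$v_{t+1}=v_t+(1,y)$. The increment $I\coloneqq\Phi_{t+1}-\Phi_t$ satisfies
$|I|\le2+|y|$. For vectors $v\ne0$ and $d$, we have
$0\le\|v+d\|-\|v\|-\langle v,d\rangle/\|v\|\le\|d\|^2/(2\|v\|)$. Hence
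\[
I=h_ty-\Big(1-\sqrt{1-h_t^2}\Big)+\rho,\qquad
0\le\rho\le\frac{1+y^2}{2N_t}.
\]
The term in parentheses lies in $[h_t^2/2,\,h_t^2]$, and
$\E'[(1+y^4)e^{|y|/4}]$ is finite. Thus, for an absolute constant $c\ge1$,
\[
\E'I\le-\frac{h_t^2}{2}+\frac{3}{2N_t},\qquad
\E'\big[I^2e^{|I|/4}\big]\le c\Big(h_t^2+\frac1{N_t}\Big).
\]
Take $\alpha\coloneqq1/(4c)$. From $e^x\le1+x+x^2e^{|x|}$ we obtain
\[
\E'e^{\alpha I}\le1-\frac{\alpha h_t^2}{4}+\frac1{2N_t}
\le\Big(1-\frac{\alpha h_t^2}{4}\Big)\frac{N_t+1}{N_t}.
\]

Now let $U_t\coloneqq e^{\alpha\Phi_t}/N_t$. The last display says that
$\E'U_{t+1}\le(1-\alpha h_t^2/4)U_t$. If $A_t\ne a$, then $U_{t+1}=U_t$. Since
$\hw_{a,t}\ge\kappa$, it follows that
$\E[U_{t+1}\mid\F_{t-1}]\le e^{-\kappa\alpha h_t^2/4}U_t$. Iterating this bound
and using $U_{T+1}\ge1/T$ gives
\[
\E\exp\left(\frac{\kappa\alpha}{4}\sum_{t=3}^Th_t^2\right)
\le T\,\E U_3\le T\,\E e^{|g(\xi)|/4}\le C_1T.
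\]
Finally, $\min\{1,\bar g_{a,t}^2\}\le2h_t^2$. By \eqref{eq:averages}, $D_t^2$ is
therefore at most $16B^2$ times the average of $h_t^2$ over the eight pairs
$(a,g)$. Convexity of the exponential proves the claim with
$\eta=\kappa\alpha/(64B^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Keep $\lambda=\Delta/V$, where $\Delta$ is the gap of $P$. Let $Q$ have the same
variances as $P$ and both means equal to
$m\coloneqq(\sigma_2\mu_1+\sigma_1\mu_2)/S\in[-C_\mu,C_\mu]$. Define $X_t$, $Z_t$,
and $D_t$ with respect to $Q$, so that $X_t=\psi_{1,t}-\psi_{2,t}$. Relations
\eqref{eq:split}--\eqref{eq:initial} do not require distinct means, so they apply
to $Q$.

We have $(\mu_1-m)/\sigma_1=(m-\mu_2)/\sigma_2=\lambda S$. Passing from $Q$ to $P$
thus shifts $Z_t$ by $\lambda S$ whichever arm is drawn, and the likelihood ratio
on $\F_T$ is $\exp\big(\lambda S\sum_{t=1}^TZ_t-T\Delta^2/(2V)\big)$.
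Misidentification implies $\lambda\sum_{t=1}^TX_t\le0$. With
$R_t\coloneqq X_t-SZ_t$, we get
\[
\Prob_P\big(\widehat a_T\ne a^\star(P)\big)
\le e^{-T\Delta^2/(2V)}\,\E_Q\exp\left(-\lambda\sum_{t=1}^TR_t\right).
\]
By \eqref{eq:split}, \eqref{eq:close}, and Hoeffding's lemma, as in Step~1,
\[
\E_Q\big[e^{-2\lambda R_t}\mid\F_{t-1}\big]\le e^{4\lambda^2D_t^2/\kappa^2}
\qquad(t\ge3).
\]
Put $J\coloneqq4\lambda^2\kappa^{-2}\sum_{t=3}^TD_t^2$. Iterating this bound, and
using \eqref{eq:initial} for the first two rounds, shows that
$\E_Q\exp(-2\lambda\sum_{t=1}^TR_t-J)\le C_2$ for a constant $C_2$. If
$|\Delta|\le\Delta_0\coloneqq2\ell^2\kappa\sqrt\eta$, then
$4\lambda^2/\kappa^2\le\eta$. The Cauchy--Schwarz inequality and
Lemma~\ref{lem:square} then give
\[
\E_Q\exp\left(-\lambda\sum_{t=1}^TR_t\right)
\le\big(C_2\,\E_Qe^{J}\big)^{1/2}\le\sqrt{C_1C_2T}.\qedhere
\]
\end{proof}

\section{Related Work}
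\label{sec:related}

\subsection{Asymptotic Optimality with Unknown Variances}
The NA-AIPW strategy and the statement of its small-gap optimality are due to
\citet{KatoEtAl2022} and \citet{Kato2023}, which are the works closest to ours.
\citet{Kato2024a} studies a generalization to more than two arms.
\citet{Kato2024b} takes the bound of \citet{Kato2023} as a lemma in an analysis
of simple regret. We are not aware of an earlier statement of
Theorem~\ref{thm:exact}.

In ranking and selection, \citet{Wu2018} and \citet{Li2026} prove negative
results on the error rates of adaptive allocation rules for normal populations
with unknown variances. Those results do not assume known variance bounds. Our
constants depend on the bounds \eqref{eq:model}, which keep both sampling
probabilities above $\kappa$.

\subsection{Sources of the Techniques}
Like \citet{Kato2023}, we apply a Chernoff argument to the AIPW scores, whose
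martingale structure is well known \citep{KatoEtAl2020,Hadad2021}. Using an
exponential supermartingale on the event that its variance process is small goes
back at least to \citet{Freedman1975}. The use of Jensen's inequality in
Lemma~\ref{lem:error} is the usual proof of the triangle inequality for the
sub-Gaussian norm; see \citet{Vershynin2018} for this norm. \citet{Neopane2024}
use concentration of plug-in estimates to analyze adaptive Neyman allocation,
with the variance of the estimator as the criterion. In
Section~\ref{sec:discuss}, the instance $Q$ is the limiting alternative in the
lower bound of \citet{Kaufmann2016}, and Lemma~\ref{lem:square} is a potential
argument of the kind common in online learning \citep{CesaBianchi2006}.

\section{Conclusion}
We proved the local optimality of the NA-AIPW strategy from two elementary
estimates: a one-round sub-Gaussian bound for the score and a tail bound for the
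summed estimation error. The sharp constant comes from the identity
$\sigma_a/w_a^*=\sigma_1+\sigma_2$, which holds for both arms. With one further
lemma, the same identity shows that the strategy attains the known-variance
exponent exactly for all sufficiently small gaps.

\end{document}
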